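# FRACTIONAL POWERS IN CONTAINMENT MARGINS OF CONVEX QUADRATIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sum of squares certificate for the containment of a convex quadratic set in a reverse convex quadratic set involves a constant, whose supremum we call the containment margin. We determine the possible first terms $cs^\gamma$ with non-integer exponent in the expansion of the margin, for two kinds of perturbation of size $s\downarrow0$. The answer depends on the binary digits of $\gamma$. Under polytopic uncertainty, with a bounded nominal set satisfying Slater's condition, the term can occur exactly when $c<0$ and $\gamma$ is rational and at least twice each of the fractional parts of $\gamma,2\gamma,4\gamma,\dots$. For linear perturbations of the right-hand sides, we characterize the whole expansion up to that term, with no qualification. This yields the exact Hölder classes of the non-analytic boundary arcs of planar projections of convex quadratic sets. They all exceed 3, and the closure of those below 4 has measure zero and Hausdorff dimension one.

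**Key words:** *set containment, convex quadratic sets, optimal value functions, Puiseux series, robust optimization, doubling map.*

**Mathematics Subject Classification:** *14P10, 90C25, 90C31.*

## 1 Introduction

A certificate of set containment is more useful when one knows how it responds to errors in the data. Jeyakumar, Lee and Lee [8, Theorem 2.3] proved that, for SOS-convex polynomials, a nonempty set $\{x: g_i(x)\le 0,\ i=1,\dots,m\}$ lies in $\{x:f(x)>0\}$ if and only if $f+\sum_i\lambda_ig_i-\delta$ is a sum of squares for some $\lambda_i\ge0$ and $\delta>0$. For convex quadratic data this is a linear matrix inequality. The supremum of the possible $\delta$, the *containment margin*, is the minimum of $f$ over the set. When the data move linearly with a parameter $s$, the margin has a Puiseux expansion in $s$. In this paper we ask which fractional power can come first in that expansion, and we answer the question for convex quadratic data.

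Earlier work describes the lowest orders of such expansions. First and second order formulas, under suitable qualifications, are collected in [5]. Without qualifications, Wang and Pang [14] obtained error bounds with exponents $2^{-k}$ for convex quadratic systems, and the sharp exponent for convex polynomial systems was found recently in [7]. Closest to our question is the work of Kiselman. He showed that planar shadows of real-analytic convex bodies in $\mathbb R^3$ are of class $C^{2+\varepsilon}$ for some $\varepsilon>0$ [9], and that $C^{20/3}$ is the optimal class for sums of two real-analytic planar convex bodies [10]. Projections of convex quadratic sets are studied, with binary variables, in [6]. If second-order cone constraints are allowed, then every closed convex semialgebraic planar set is a projection [13], so convexity is the only restriction on the expansion.

Convex quadratic constraints impose arithmetic restrictions. Write $\operatorname{fr}(a)=a-\lfloor a\rfloor$ and put
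$$\mathcal E:=\{\eta\in\mathbb Q\setminus\mathbb Z:\ 2\operatorname{fr}(2^j\eta)\le\eta\ \text{ for all } j=0,1,2,\dots\}.$$
This set contains every non-integer rational above 2 and nothing below 1. It contains $8/7$, $4/3$, $3/2$ and $8/5$, but it misses $6/5$ and the whole interval $(4/3,3/2)$.

We find the restrictions by multiplying each coefficient of a solution curve by a weight that depends on its exponent. This device is borrowed from Bodirsky, Kummer and Thom [4], who use positive definite weights to rule out semidefinite representations. For quadratic constraints the relevant property of a weight $w$ is $w(2a)>2w(a)$, which is how doubling enters.

The results are as follows.

(i) Section 2 treats linear perturbations of the right-hand sides, with no qualification. We characterize the expansions of the margin up to and including the first fractional term $cs^\gamma$. Always $c<0$. Either $\gamma=2^{-k}$, or the first nonlinear exponent is $2^k$ and $\gamma\in 2^k+\mathcal E$, where $k\ge1$. We deduce bounds on the number of variables needed to produce $\gamma$, the Hölder classes of planar projections, and an SOS-convex quartic with no convex quadratic reformulation.

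(ii) Section 3 treats robust containment under polytopic uncertainty, for a bounded nominal set satisfying Slater's condition. Here the possible first fractional exponents form exactly the set $\mathcal E$. We also show that no fractional term occurs if $f$ is strictly convex, or if the nominal constraints are strictly convex and $f$ has no stationary point in the nominal set.

We do not classify the terms after the first fractional one, nor the margins for data of higher degree.

## 2 Containment Margin Characterizations

This section concerns a convex quadratic set whose right-hand sides move linearly. We first set up the notation and three lemmas that give necessary conditions, and then a construction for the converse.

Convex quadratic functions may have singular Hessians; in particular they may be affine. A *convex quadratic set* is the solution set of finitely many inequalities $g(x)\le0$ with $g$ convex quadratic. For rational $\gamma$, let $\omega(\gamma)$ be the number of distinct nonzero values of $\operatorname{fr}(2^j\gamma)$, $j\ge0$.

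Let $\mathcal P_q$ be the field of real series $u=\sum_a u_as^a$, with $a\in q^{-1}\mathbb Z$ bounded below, that converge for small $s>0$. The *exponents* of $u$ are the $a$ with $u_a\ne0$. The *first fractional term* of $u$ is its term of least non-integer exponent. Inequalities between series are understood to hold for all sufficiently small $s>0$.

**Lemma 2.1** ([2])**.** *A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.*

**Definition 2.2** (Margin)**.** A *margin in $n$ variables* is a function
$$\delta(s)=\inf\{f(x): x\in\mathbb R^n,\ g_i(x)\le b_is,\ i=1,\dots,m\},\tag{2.1}$$
assumed finite and considered for small $s>0$, where $f,g_i$ are convex quadratic functions and $b_i\in\mathbb R$.

Since an equation $x_0=s$ is a pair of admissible constraints, data that are jointly convex quadratic in $(s,x)$ also define margins. The class of margins contains the affine functions and $s^2$. It is closed under sums, positive multiples and substitutions $s\mapsto\kappa s$ with $\kappa>0$. The square of a nonnegative margin is a margin, as one sees by minimizing $t^2$ under the extra constraint $f(x)\le t$.

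By Lemma 2.1, semialgebraic selection and Puiseux's theorem [3], problem (2.1) has a curve of minimizers $x=x(s)\in\mathcal P_q^n$ for some $q$. We fix such a curve, and note that $\delta\in\mathcal P_q$.

Let $\theta$ be an $\mathbb R$-linear map from $\mathcal P_q$ to convergent Puiseux series, with $\theta(1)=0$. We apply it to vectors coordinatewise, and we define
$$\Gamma(u):=\theta(u^2)-2u\,\theta(u).$$
A convex quadratic $g$ is an affine function plus a sum of squares of real linear forms $l_k$. Hence
$$\theta(g(x))=\langle\nabla g(x),\theta x\rangle+\Gamma[g],\qquad \Gamma[g]:=\sum_k\Gamma(l_k(x)).\tag{2.2}$$

**Lemma 2.3.** *Suppose that $\theta(1)=\theta(s)=0$, and that every real linear combination $u$ of the coordinates of $x$ satisfies either $\Gamma(u)>0$ or $\Gamma(u)=\theta(u)=0$. Then $\theta(\delta)\ge0$.*

*Proof.* For small $s$, each constraint is either always strict or always active at $x(s)$. For an active constraint, (2.2) gives $\langle\nabla g_i(x),\theta x\rangle=-\Gamma[g_i]\le0$. If equality holds, then every $l_k(\theta x)$ vanishes, and $g_i$ is constant on the line $x+\mathbb R\,\theta x$. So, for each small $s$, the point $x+\varepsilon\,\theta x$ is feasible for small $\varepsilon>0$. Optimality gives $\langle\nabla f(x),\theta x\rangle\ge0$. Now apply (2.2) to $f$. □

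A *weight* is a function $w:q^{-1}\mathbb Z\to\mathbb R$ of at most polynomial growth with $w(0)=0$. It defines the map $\theta_wu=\sum_a w(a)u_as^a$, for which
$$\Gamma_w(u)=\sum_{a,b}\big(w(a+b)-w(a)-w(b)\big)u_au_b\,s^{a+b}.\tag{2.3}$$
We use two consequences of this formula.

(W1) $\Gamma_w(u)$ does not depend on the constant term of $u$. If $a$ is the least nonzero exponent of $u$ and $w(2a)>2w(a)$, then $\Gamma_w(u)>0$.

(W2) If $w$ is constant on the cosets of a subgroup $\Lambda$, then deleting the terms of $u$ with exponents in $\Lambda$ changes neither $\theta_wu$ nor $\Gamma_w(u)$.

**Lemma 2.4** (Sign rule)**.** *Let $\gamma$ be an exponent of a margin $\delta$ that is not in the additive group $\Lambda$ generated by $1$ and the smaller exponents of $\delta$. Then the coefficient $c$ of $s^\gamma$ is negative.*

*Proof.* Let $w=0$ on $\Lambda$ and $w=-1$ elsewhere. Then $w(2a)>2w(a)$ for $a\notin\Lambda$. By (W1) and (W2), Lemma 2.3 applies, so $0\le\theta_w\delta=-cs^\gamma+o(s^\gamma)$. □

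**Lemma 2.5.** *Let $H\subset(0,1)$ and $\gamma\in q^{-1}\mathbb Z$, and suppose that $\operatorname{fr}(2^j\gamma)\in H$ for some $j\ge0$. Then there is a $1$-periodic weight $h$ with $h(\gamma)>0$ such that $h(2a)>2h(a)$ whenever $\operatorname{fr}(a)\notin H\cup\{0\}$.*

*Proof.* Let $\nu(a)$ be the least $j\ge0$ with $\operatorname{fr}(2^ja)\in H$, or $\infty$ if there is none. Fix $0<\varepsilon<2^{-\nu(\gamma)}$. Put $h=0$ on $\mathbb Z$ and $h(a)=2^{-\nu(a)}-\varepsilon$ elsewhere. If $\operatorname{fr}(a)\notin H\cup\{0\}$, then $\nu(a)=\nu(2a)+1$. Hence $h(2a)\ge2^{-\nu(2a)}-\varepsilon=2h(a)+\varepsilon$. □

The next construction is a moment relaxation (see [11]) in which only a few variance inequalities are kept.

**Lemma 2.6.** *Suppose that either $\gamma\in2+\mathcal E$ and $\sigma=-1$, or $\gamma\ge3$ is an integer and $\sigma=\pm1$. Let*
$$B=\{b\in[1,\gamma-1]: b-2^j\gamma\in\mathbb Z\text{ for some }j\ge0\},\qquad B^+=\{b\in B:2b>\gamma\}.$$
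*Then $4\gamma s^2+\sigma s^\gamma+4\gamma\sum_{b\in B^+}s^{2b}$ is a margin in at most $3|B|+2$ variables.*

*Proof.* The set $B$ is finite. As $\gamma\ge3$, the set $A:=B\cup(B+1)$ consists of all numbers in $[1,\gamma]$ that are congruent modulo 1 to some $2^j\gamma$. Take a variable $x_a$ for each $a\in\{1,2\}\cup A\cup2B$, and minimize
$$4\gamma x_2+\sigma x_\gamma+4\gamma\sum_{b\in B^+}x_{2b}$$
subject to $x_1=s$, $x_1^2\le x_2$ and
$$x_b^2\le x_{2b},\qquad (x_1\pm x_b)^2\le x_2\pm2x_{b+1}+x_{2b}\qquad(b\in B).$$
The point $x_a=s^a$ makes every constraint active. We show that it is optimal for small $s$.

Write any feasible point as $x_a=s^a(1+y_a)$, so that $y_1=0$. Put $D_b=s^{2b}(y_{2b}-2y_b)$ for $b\in B\cup\{1\}$. Linearizing the convex constraints at $(s^a)$ gives $D_b\ge0$ and
$$2s^{b+1}|y_{b+1}-y_b|\le D_1+D_b\qquad(b\in B).$$
Define
$$N=D_1+\sum_{b\in B^+}D_b,\qquad Y=\max_{a\in A}|y_a|,\qquad e=\max_{b\in B}|y_{b+1}-y_b|.$$
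If $b=1$ or $b\in B^+$, then $D_b\le N$. Every other $b\in B$ has $b>1$ and $2b\in A$, so $D_b\le3s^{2b}Y$. Therefore
$$e\le s^{-\gamma}N+o(1)Y,\tag{2.4}$$
where $o(1)$ does not depend on the feasible point.

If two elements of $A$ differ by an integer, their $y$-values differ by at most $\gamma e$. Let $a_j=1+\operatorname{fr}(2^j\gamma)$. The hypothesis on $\gamma$ gives $2a_j\le\gamma$, so $a_j\in B$ and $2a_j\in A$. Thus
$$2y_{a_j}\le y_{2a_j}\le y_{a_{j+1}}+\gamma e.$$
The numbers $z_j=\gamma e-y_{a_j}$ therefore satisfy $z_{j+1}\le2z_j$. They take finitely many values, so none is negative. Each value is taken at an index $j\le\omega:=\omega(\gamma)$, and so
$$0\le z_j\le2^\omega z_0\le2^\omega(2\gamma e-y_\gamma).$$
Since $Y\le2\gamma e+\max_jz_j$, we obtain, for $\sigma=-1$,
$$\sigma y_\gamma\ge2^{-\omega}Y-4\gamma e.\tag{2.5}$$
If $\gamma$ is an integer, then $y_1=0$ gives $Y\le\gamma e$, and (2.5) holds for both signs.

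By (2.4) and (2.5), the objective exceeds its value at $(s^a)$ by
$$4\gamma N+\sigma s^\gamma y_\gamma+8\gamma\sum_{b\in B^+}s^{2b}y_b\ \ge\ \big(2^{-\omega}-o(1)\big)s^\gamma Y.$$
This is nonnegative for small $s$. □

**Theorem 2.7** (Margins up to the first fractional term)**.** *Let $\gamma>0$ be a non-integer rational number, let $c\ne0$, and let $P(s)=\sum_jp_js^j$ be a real polynomial of degree less than $\gamma$. Then the following statements are equivalent:*

(i) *some margin satisfies $\delta(s)=P(s)+cs^\gamma+o(s^\gamma)$;*

(ii) *$c<0$ and, for some integer $k\ge1$, one of the following holds:*

 (a) *$\gamma=2^{-k}$;*

 (b) *the lowest term of $P(s)-p_0-p_1s$ is $p_\rho s^\rho$ with $\rho=2^k$ and $p_\rho>0$, and $\gamma-\rho\in\mathcal E$.*

*Proof.* [(ii) ⇒ (i)] In case (a), minimize $p_0+cx_k$ subject to $x_1^2\le s$ and $x_{i+1}^2\le x_i$ for $1\le i<k$.

In case (b) we may assume that $p_0=p_1=0$. First let $\rho=2$. Take a margin from Lemma 2.6 with exponent $\beta$ in place of $\gamma$, substitute $\kappa s$ for $s$, and multiply by $|\tau|\kappa^{-\beta}$. The result is a margin
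$$\varepsilon s^2+\tau s^\beta+o(s^\beta),$$
where $\varepsilon>0$ is arbitrarily small for large $\kappa$. For $\beta=\gamma$, any $\tau<0$ is available. For an integer $\beta\ge3$, any $\tau\ne0$ is available, and the margin is a polynomial. Add such margins for $\beta=3,4,\dots,\lfloor\gamma\rfloor,\gamma$ in turn, each time correcting the coefficient of $s^\beta$ if necessary. Keep the sum of the $\varepsilon$'s below $p_2$. Adding a positive multiple of $s^2$ then gives (i).

For general $\rho$, put $\eta=\gamma-\rho$. The series $(P+cs^\gamma)^{2/\rho}$ begins with a positive multiple of $s^2$, and its first fractional term is a negative multiple of $s^{2+\eta}$. By the case just treated, it agrees with a margin up to $o(s^{2+\eta})$. Squaring this margin $k-1$ times gives (i).

[(i) ⇒ (ii)] Lemma 2.4 gives $c<0$. Let $\rho$ be the least exponent of $\delta$ other than 0 and 1.

Suppose that $\rho$ is not an integer power of 2. For $\kappa\in\mathbb R$, define a weight by $w(a)=|a|\log|a|+\kappa a$ if $a/\rho$ is an integer power of 2, and by $w(a)=|a|\log|a|$ for all other $a\neq0$. Then $w(1)=0$, and $w(2a)>2w(a)$ for all $a\ne0$. By (W1) and Lemma 2.3, $\theta_w\delta\ge0$. But a suitable $\kappa$ makes the leading term of $\theta_w\delta$ a negative multiple of $s^\rho$, a contradiction.

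So $\rho$ is an integer power of 2. If $\rho<1$, then $\gamma=\rho$ and (a) holds. Otherwise $\rho=2^k$ with $k\ge1$, and $p_\rho>0$ because $\delta$ is convex. It remains to show that $\eta:=\gamma-\rho>0$ belongs to $\mathcal E$.

Assume that it does not. Then $\eta<2$, and Lemma 2.5 applies with $H=(\eta/2,1)$. Let $h$ be the weight it provides, and fix $M>2\max|h|$. Put
$$I=\bigcup_{j=0}^k[2^j,2^j+\eta],\qquad T=\{1,2,4,\dots,2^{k-1}\},$$
and define
$$w(a)=\begin{cases}h(a),&a\in I,\\-M,&0<a<1,\\Ma^2,&\text{otherwise.}\end{cases}$$
If $a\in T$ and $a\le b\le a+\eta$, then $a$, $b$ and $a+b$ lie in $I$. The periodicity of $h$ gives
$$w(a+b)-w(a)-w(b)=0\qquad(a\in T,\ a\le b\le a+\eta).\tag{2.6}$$
We also claim that
$$w(2a)>2w(a)\qquad(a\notin T\cup\{0\}).\tag{2.7}$$
This is clear for $a<0$. For $0<a<1$ it follows from $w\ge-M$. If $a\ge1$ and $2a\notin I$, then $w(2a)=4Ma^2$ while $w(a)\le Ma^2$. Finally, let $a\ge1$ and $2a\in I$. Then $a\in[2^j,2^j+\eta/2]$ for some $0\le j<k$. Since $a\notin T$ and $\eta/2<1$, we have $0<\operatorname{fr}(a)\le\eta/2$, and (2.7) follows from the choice of $h$.

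To deal with the exponents in $T$, let $\mu=\eta+1/(2q)$ and define
$$\theta u=\theta_wu+s^{\mu+2}u''.$$
Then $\theta(1)=\theta(s)=0$ and
$$\Gamma(u)=\Gamma_w(u)+2s^{\mu+2}(u')^2.\tag{2.8}$$
We check that $\Gamma(u)>0$ for every nonconstant $u\in\mathcal P_q$. Delete the constant term of $u$, and let $a$ be the least exponent. If $a\notin T$, use (2.7) and (W1). If $a\in T$, write $u=u_as^a+\tilde u$. By (2.3) and (2.6),
$$\Gamma_w(u)=\Gamma_w(\tilde u)+O(s^{2a+\eta+1/q}).$$
If $\tilde u=0$, or if its least exponent is outside $T$, then $\Gamma_w(\tilde u)\ge0$. Otherwise that exponent is at least $2a$, so $\Gamma_w(\tilde u)=O(s^{4a})$, where $4a\ge2a+2\ge2a+\eta+1/q$. In each case $\Gamma_w(u)\ge-o(s^{2a+\mu})$. The last term of (2.8) is asymptotic to $2a^2u_a^2s^{2a+\mu}$, and so $\Gamma(u)>0$.

Lemma 2.3 now gives $\theta\delta\ge0$. On the other hand, $w$ vanishes at 0, at 1 and at the integers in $[\rho,\gamma]$. Also $s^{\mu+2}\delta''=O(s^{\rho+\mu})=o(s^\gamma)$. Hence
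$$\theta\delta=c\,h(\gamma)s^\gamma+o(s^\gamma)<0.$$
This contradiction proves (b). □

**Example 2.8.** For $\gamma=10/3$, Lemma 2.6 has $B=\{4/3,5/3,7/3\}$. It produces the margin
$$\tfrac{40}{3}s^2-s^{10/3}+\tfrac{40}{3}s^{14/3}$$
in eight variables. By Theorem 2.7, a margin can also begin with $s^2-s^{18/5}$. No margin, in any number of variables, begins with $s^2-s^{16/5}$, with $s^2-s^{17/5}$ or with $s^2+s^{10/3}$, although all three functions are strongly convex for small $s>0$.

The binary expansion of $\gamma$ also controls the dimension.

**Corollary 2.9** (Number of variables)**.** *A margin with first fractional exponent $\gamma$ needs at least $\omega(\gamma)$ variables. Every $\gamma\in2+\mathcal E$ is the first fractional exponent of a margin in at most $3\gamma(\omega(\gamma)+1)+2$ variables.*

*Proof.* The upper bound follows from Lemma 2.6, since $|B|\le\gamma(\omega(\gamma)+1)$.

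For the lower bound, delete the integer powers from the $n$ coordinates of $x(s)$, and take the real span of the resulting series. Its nonzero elements have at most $n$ different least exponents. Let $S$ be the set of fractional parts of these exponents, and let $H=(0,1)\setminus S$. If $\omega(\gamma)>n$, then Lemma 2.5 provides a weight $h$ for this $H$. By (W1) and (W2), Lemma 2.3 applies to $\theta_h$. It gives $c\,h(\gamma)\ge0$, contrary to $c<0$. □

For instance, 2 is a primitive root modulo $3^r$. The least number of variables that produces the exponent $4+3^{-r}$ is therefore of order $3^r$.

Consider an arc with a convergent Puiseux expansion over its tangent at an endpoint. Its *exact Hölder class* at that point is the first fractional exponent of the expansion, if there is one.

**Corollary 2.10** (Planar projections)**.** *Let $C\subset\mathbb R^2$ be a linear image of a convex quadratic set, with nonempty interior. Each boundary arc leaving a point of $\partial C$ is either real-analytic up to that point, or has its exact Hölder class in $2+\mathcal E$. In particular it is of class $C^3$ up to that point. Every number in $2+\mathcal E$ occurs for some $C$.*

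*Proof.* In suitable affine coordinates, the arc is the graph of $\delta(s)=\inf\{t:(s,t)\in C\}$ for small $s>0$, with $\delta(s)=o(s)$. This function is a margin. By Theorem 2.7, its first fractional exponent, if any, lies in $2^k+\mathcal E\subset2+\mathcal E$ for some $k\ge1$. Conversely, the epigraph of the value function in Lemma 2.6 is a projection of a convex quadratic set. □

**Remark 2.11.** For $\eta=2\beta\in(1,2)$, the inequalities defining $\mathcal E$ say that no shift of the binary expansion of $\beta$ exceeds $\beta$. This is the weak form of Parry's condition [12].

The closure of $\mathcal E\cap(1,2)$ has measure zero. Indeed, an irrational point of the closure still satisfies the inequalities, so its orbit under doubling modulo 1 is not dense, and such points form a null set.

The closure has Hausdorff dimension one. For $r\ge2$, let the digits of $\beta$ be $r$ ones, then a zero, then arbitrary blocks of length $r$ ending in zero. These numbers form a set of dimension $1-1/r$. Each truncation $\beta'$ after a complete block satisfies $2\beta'\in\mathcal E$.

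The next example, modelled on those of Kiselman [9], shows that Theorem 2.7 separates convex quadratics from SOS-convex quartics.

**Example 2.12.** Let $g(s,z)=s^2+s^2z+(s^2+z^2)^2$. Its Hessian form in the direction $(a,b)$ is
$$(a+2sb)^2+\big((1+z)^2+3z^2+4s^2\big)a^2+4z^2b^2+8(sa+zb)^2,$$
so $g$ is SOS-convex [1]. The minimizer in $z$ is asymptotic to $-(s^2/4)^{1/3}$, which gives
$$\min_zg(s,z)=s^2-3\cdot4^{-4/3}s^{8/3}+o(s^{8/3}).$$
Since $2/3\notin\mathcal E$, this is not a margin. Hence the epigraph of $g$ is not a projection of any convex quadratic set.

## 3 Robust Containment Margin Characterizations

We now allow all the coefficients of the constraints to be uncertain. Let $f,g_1,\dots,g_m$ be convex quadratic functions. Assume that the nominal set
$$K=\{x\in\mathbb R^n:g_i(x)\le0,\ i=1,\dots,m\}$$
is bounded and contains a point $\hat x$ with $g_i(\hat x)<0$ for all $i$. For each $i$, let $\mathcal V_i$ be a polytope of convex quadratic functions that contains $g_i$. At uncertainty level $s\in[0,1]$, the robust counterpart is
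$$\bar K(s)=\{x:(1-s)g_i(x)+s\,g(x)\le0,\ \ \forall g\in\mathcal V_i,\ i=1,\dots,m\}\subset K.$$
It is nonempty for small $s$. Under these assumptions we call $\bar\delta(s)=\min_{x\in\bar K(s)}f(x)$ a *robust margin*. The spectral norm uncertainty of [8, Corollary 3.3], with radii $s\rho_i$, is the case where $\mathcal V_i$ is the segment from $g_i$ to $g_i+\rho_i\|x\|^2/2$.

**Theorem 3.1** (Robust margins under polytopic uncertainty)**.** *Let $\gamma$ be a non-integer rational number and let $c\ne0$. Then the following statements are equivalent:*

(i) *$cs^\gamma$ is the first fractional term of some robust margin;*

(ii) *$c<0$ and $\gamma\in\mathcal E$.*

*If (ii) holds, one can obtain $\bar\delta(s)=|c|\big((2\gamma+1)s-s^\gamma\big)$ for $0<s\le1$, with $f$ linear and with no uncertainty in the Hessians.*

*Proof.* [(ii) ⇒ (i)] Let $A$ be the finite set of numbers in $(0,\gamma]$ that are congruent modulo 1 to some $2^j\gamma$, $j\ge0$. Let $a\in A$. If $a\ge1$, then $a-1\in A\cup\{0\}$. If $a<1$, then $2a\in A$, because $\gamma\in\mathcal E$.

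Take variables $r$ and $x_a$, $a\in A$, and write $x_0=1$. Impose the box constraints $-1\le x_a\le1$ and $0\le r\le2$, together with
$$\begin{aligned}-r+s&\le0,\\ x_a^2-x_{2a}-r+s&\le0\qquad(a\in A,\ a<1),\\ x_a-r+s(1-x_{a-1})&\le0\qquad(a\in A,\ a\ge1).\end{aligned}$$
The coefficients of $s$ are affine and nonnegative on the box. So this system is the robust counterpart for the segments joining its data at $s=0$ and $s=1$. The nominal set is bounded, and the point with $r=1$ and $x_a=0$ for $a\in A$ is a Slater point.

Let $0<s\le1$. For a feasible point, write $x_a=s^a(1+y_a)$, so that $y_0=0$, and put $e=(r-s)s^{-\gamma}\ge0$. The constraints imply
$$2y_a\le y_{2a}+e\quad(a<1),\qquad y_a\le y_{a-1}+e\quad(a\ge1).$$
Let $Y=\max_{a\in A\cup\{0\}}y_a$. Every $a$ satisfies
$$y_a\le y_{\operatorname{fr}(a)}+\gamma e\le (Y+e)/2+\gamma e,$$
so $Y\le(2\gamma+1)e$. It follows that
$$(2\gamma+1)r-x_\gamma\ge(2\gamma+1)s-s^\gamma.$$
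Equality holds at the feasible point $r=s$, $x_a=s^a$. Take $f=|c|\big((2\gamma+1)r-x_\gamma\big)$.

[(i) ⇒ (ii)] Using the vertices of the polytopes, write the robust constraints as a finite list
$$G_l=(1-s)g_l+s\tilde g_l\le0,$$
where each $g_l$ is a nominal constraint and each $\tilde g_l$ is convex quadratic. Choose a curve of minimizers $x\in\mathcal P_q^n$. It is bounded, so its exponents are nonnegative, and $\gamma>0$.

There is $\kappa>0$ such that $G_l(\hat x)\le-\kappa$ for all $l$ and all small $s$. Hence there are multipliers $\lambda_l(s)\ge0$, zero for the inactive constraints, with
$$\nabla f(x)+\sum_l\lambda_l\nabla G_l(x)=0.$$
They are bounded, since $\kappa\sum_l\lambda_l\le f(\hat x)-\min_Kf$.

Let $w$ be a weight. Apply $\theta_w$ to $\bar\delta=f(x)$ and to the identities $G_l(x)=0$ for the active constraints. Combine the results using the multipliers. By (2.2), the gradient terms cancel and
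$$\theta_w\bar\delta=\Gamma_w[f]+\sum_l\lambda_l\big((1-s)\Gamma_w[g_l]+s\,\Gamma_w[\tilde g_l]+R_l\big).\tag{3.1}$$
Here, with $u=\tilde g_l(x)-g_l(x)$,
$$R_l=\theta_w(su)-s\,\theta_wu=\sum_{a\ge0}\big(w(a+1)-w(a)\big)u_as^{a+1}.$$

Suppose that $w$ agrees on $[0,\gamma]$ with a 1-periodic weight, and that $\Gamma_w\ge0$ on bounded series. Then $R_l=o(s^\gamma)$ and $\theta_w\bar\delta=c\,w(\gamma)s^\gamma+o(s^\gamma)$. So (3.1) gives
$$c\,w(\gamma)\ge0.\tag{3.2}$$
By (W1) and (W2), the weight equal to 0 on $\mathbb Z$ and to $-1$ elsewhere has both properties. Hence $c<0$.

Assume now that $\gamma\notin\mathcal E$. Then $\gamma<2$, and Lemma 2.5 provides a weight $h$ for $H=(\gamma/2,1)$. Let $w=h$ on $[0,\gamma]$ and $w(a)=Ma^2$ elsewhere, where $M\gamma^2>2\max|h|$. We have $w(2a)>2w(a)$ for every $a>0$. This follows from the choice of $h$ when $a\le\gamma/2$, from the choice of $M$ when $\gamma/2<a\le\gamma$, and is clear when $a>\gamma$. By (W1), inequality (3.2) applies. It contradicts $c<0$ and $h(\gamma)>0$. □

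The Hessians in the construction above are singular. Identity (3.1) shows that some degeneracy of this kind is needed. The following result assumes neither independence of the active gradients nor strict complementarity.

**Corollary 3.2** (Nondegenerate ellipsoids)**.** *Let $\bar\delta$ be a robust margin. Suppose that either $f$ is strictly convex, or every $g_i$ is strictly convex and $\nabla f\ne0$ on $K$. Then $\bar\delta$ is given by a convergent power series in $s$ for small $s>0$.*

*Proof.* We keep the notation of the preceding proof. It suffices to show that $x$ has only integer exponents. Suppose otherwise. Let $a$ be the least non-integer exponent of its coordinates, and let $\xi\ne0$ be the vector of coefficients of $s^a$.

Let $w=-1$ on $a+\mathbb Z$ and $w=0$ elsewhere. Then $w(2a)=0$, and every $R_l$ vanishes. By (2.3) and (W2), each convex quadratic $g$ satisfies
$$\Gamma_w[g]=\langle\xi,\nabla^2g\,\xi\rangle s^{2a}+o(s^{2a}).$$
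The multipliers are bounded. If $\nabla f\ne0$ on $K$, their sum is also bounded away from zero. Under either hypothesis, (3.1) therefore places $\theta_w\bar\delta$ between two positive multiples of $s^{2a}$. But all exponents of $\theta_w\bar\delta$ lie in $a+\mathbb Z$, which does not contain $2a$. This is a contradiction. □

## References

[1] A.A. Ahmadi and P.A. Parrilo, A complete characterization of the gap between convexity and SOS-convexity, *SIAM J. Optim.* 23 (2013) 811–833.

[2] E.G. Belousov and D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, *Comput. Optim. Appl.* 22 (2002) 37–48.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] M. Bodirsky, M. Kummer and A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312, 2022.

[5] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

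[6] A. Del Pia and J. Poskin, Characterizations of mixed binary convex quadratic representable sets, *Math. Program.* 177 (2019) 371–394.

[7] *Error bound for convex inequality systems via error-bound residual functions*, preprint, arXiv:2612.36997, 2026.

[8] V. Jeyakumar, G.M. Lee and J.H. Lee, Sums of squares characterizations of containment of convex semialgebraic sets, *Pac. J. Optim.* 12 (2016) 29–42.

[9] C.O. Kiselman, How smooth is the shadow of a smooth convex body?, *J. London Math. Soc. (2)* 33 (1986) 101–109.

[10] C.O. Kiselman, Smoothness of vector sums of plane convex sets, *Math. Scand.* 60 (1987) 239–252.

[11] J.B. Lasserre, *Moments, Positive Polynomials and Their Applications*, Imperial College Press, London, 2009.

[12] W. Parry, On the β-expansions of real numbers, *Acta Math. Acad. Sci. Hungar.* 11 (1960) 401–416.

[13] C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM J. Appl. Algebra Geom.* 5 (2021) 114–139.

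[14] T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization* 31 (1994) 1–12.
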